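# A Parity Proof of the Bridge Theorem for Shorter Path Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shorter path constraint asks for a simple path between two given nodes whose cost stays below a bound. For undirected graphs with non-negative edge weights, Sellmann proved that once every remaining edge lies on a sufficiently cheap source-sink walk, the edges common to all solutions are exactly the bridges on a shortest source-sink path. We give a short, self-contained proof of this theorem. It counts the traversals of one edge modulo two, and it needs no case distinction and no special treatment of ties or zero weights. The same argument gives the known formula for replacement paths in these graphs.

**Keywords:** constrained shortest paths, cost-based filtering, bridges, replacement paths

## 1 Introduction

Routing and crew scheduling applications often ask for a cheap path that also obeys side constraints. Solvers for such problems spend much of their effort on shrinking the graph. The reductions of Aneja et al. [1] and of Beasley and Christofides [2] delete nodes and arcs that no feasible or improving path can use.

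Sellmann [10] studied this task as the filtering problem of a *shorter path constraint*, and he also asked which edges every improving path must use. His main structural result, Theorem 1 of [10], answers the question for undirected graphs with non-negative weights: after the deletion step, these edges are the bridges on a shortest path. His proof locates one auxiliary edge by a depth first search and derives a second one from it. It uses three cost comparisons, two to settle the direction in which an edge is traversed and one to handle zero weights. A journal version appeared as [11]. We have not been able to consult it, and our comparisons refer to [10].

The closest other work concerns *replacement paths*, that is, shortest paths avoiding a given edge $e$. Malik et al. [8] and Hershberger and Suri [6] compute them from the cut that $e$ defines in a shortest-path tree. The key lemma says that a shortest path from the sink side of this cut to the sink avoids $e$. Short proofs are given by Kare [7, Lemma 2] for positive weights, and by Nogler and Vassilevska Williams [9, Proposition 2.1] for unique shortest paths. Sellmann's theorem can be approached through this lemma. One must then still deal with zero weights, and with cheap walks that cross the cut from the sink side to the source side.

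We keep the cut but dispense with the lemma. Instead of determining whether a path to the sink uses $e$, we append it to two different initial parts, so that its contribution cancels modulo two. The ingredients are classical. Passing from a walk to the edges it uses an odd number of times is the basic step in the theory of $T$-joins [3], and coloring nodes by the parity of a path from a root is the usual argument for balanced signed graphs [5]. Our contribution is their use to prove Sellmann's theorem.

Section 2 fixes the terminology. In Section 3, we prove the theorem and recover the filtering algorithm of [10]. In Section 4, we apply the argument to replacement paths. The separate algorithms that [10] gives for directed graphs are not our subject.

## 2 Definitions

Throughout, $G=(V,E,c)$ is an undirected graph with $n$ nodes, $m$ edges and weights $c_{ij}\ge 0$. We are given a source $v_1$, a sink $v_n\neq v_1$, and a bound $B$.

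**Definition 1.**

- A *walk* may repeat nodes and edges. Its *cost* is the sum of its edge weights, counted with multiplicity. A *simple path* is a walk that repeats no node. We write $(W,W')$ for the concatenation of two walks.
- For nodes $i,j$ in the same component, $P(i,j)$ is an arbitrarily chosen shortest simple path from $i$ to $j$, and $c(i,j)$ is its cost. For nodes in different components, $c(i,j)=\infty$.
- An edge $e$ is a *bridge* iff its end nodes lie in different components of $G-e$.

As the weights are non-negative, no walk from $i$ to $j$ costs less than $P(i,j)$. The paths $P(i,j)$ need not be unique or consistent with one another.

**Definition 2.** A walk is *short* iff it leads from $v_1$ to $v_n$ and costs less than $B$. Following [10], we call a short walk an *admissible path* iff it is simple, and a *2-admissible path* iff it visits no node more than twice.

The solutions of the shorter path constraint are the admissible paths. The filtering of [10], which establishes what is called *relaxed $L_1$-consistency* there, has two tasks. It discards the edges that lie on no 2-admissible path, and it marks as required the edges that lie on all admissible paths.

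## 3 Filtering on Undirected Graphs

### 3.1 Discarding Edges

We recall the first step from [10]. The cheapest walk from $v_1$ to $v_n$ through an edge $f=\{i,j\}$ costs

$$w(f)=c_{ij}+\min\{\,c(v_1,i)+c(j,v_n),\ c(v_1,j)+c(i,v_n)\,\}.$$

If finite, this value is attained by two simple paths joined by $f$, hence by a walk that visits no node more than twice. So $f$ lies on a short walk iff it lies on a 2-admissible path, and this happens iff $w(f)<B$.

Deleting all edges with $w(f)\ge B$ leaves every short walk intact. The reduced graph therefore has the same admissible paths as $G$, and each of its edges lies on a 2-admissible path within it.

### 3.2 Identifying Required Edges

**Theorem 1 (Sellmann [10]).** *Let $G$ be undirected with non-negative weights, and suppose that each edge of $G$ lies on a 2-admissible path. Then an edge $e$ lies on all admissible paths iff $e$ is a bridge of $G$ and lies on $P(v_1,v_n)$.*

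The proof uses one standard fact.

**Lemma 1.** *For every walk $W$ from $v_1$ to $v_n$, there is a simple path from $v_1$ to $v_n$ that costs at most as much as $W$ and uses only edges that $W$ traverses an odd number of times.*

**Proof:** Let $F$ be the set of these edges. Since $W$ leaves an intermediate node each time it enters it, $v_1$ and $v_n$ are exactly the nodes of odd degree in $(V,F)$. The degree sum of a component is even, so they lie in the same component. A simple path joining them in $(V,F)$ costs at most as much as $W$, because $c\ge0$. □

**Proof of Theorem 1:**

$\Leftarrow$ In $G-e$, the two remaining pieces of $P(v_1,v_n)$ join $v_1$ to one end of $e$ and $v_n$ to the other. As $e$ is a bridge, $v_1$ and $v_n$ lie in different components of $G-e$. So every path between them uses $e$.

$\Rightarrow$ Let $e$ lie on all admissible paths. By hypothesis a short walk exists, so $P(v_1,v_n)$ is admissible and contains $e$.

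For a walk $W$, let $p(W)\in\mathbb Z_2$ be the number of times that $W$ traverses $e$, modulo two. Lemma 1 turns a short walk into an admissible path, and that path contains $e$. Hence

$$p(W)=1\quad\text{for every short walk } W. \tag{1}$$

Give each node $i$ in the component of $v_1$ the color $\chi(i):=p(P(v_1,i))$. Let $f$ be any edge, and let $(A,f,Z)$ be a short walk through it. Name the ends of $f$ so that $A$ ends in $i$ and $Z$ starts in $j$. Replacing an initial part of a walk by a shortest path does not raise its cost, so

$$(P(v_1,i),\,f,\,Z)\qquad\text{and}\qquad(P(v_1,j),\,Z)$$

are both short. By (1),

$$\chi(i)+p(f)+p(Z)=1=\chi(j)+p(Z).$$

Thus $\chi(i)\ne\chi(j)$ iff $p(f)=1$, that is, iff $f=e$. So $e$ is the one and only edge between the two color classes, and it is a bridge. □

The algorithm of [10] follows at once. Compute the distances from $v_1$ and to $v_n$, and report failure if $c(v_1,v_n)\ge B$. Otherwise delete the edges with $w(f)\ge B$. The path $P(v_1,v_n)$ survives and is still a shortest path. By Theorem 1, the required edges are those of its edges that are bridges of the reduced graph, and all bridges can be found in linear time [12].

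**Corollary 1 ([10]).** *On undirected graphs with non-negative weights, both filtering tasks can be carried out with two single-source shortest-path computations and $O(m+n)$ further time.*

With Fibonacci heaps [4], the total time is $O(m+n\log n)$. For integer weights on a word RAM, it is $O(m+n)$ by Thorup's algorithm [13], applied after contracting the edges of weight zero.

## 4 Replacement Paths on Undirected Graphs

The key lemma on replacement paths needs care when zero weights occur. Take a triangle on $v_1,v_n,j$ in which $e=\{v_1,v_n\}$ has weight 0 and the other two edges have weight 1. We may choose $P(v_1,j)=(v_1,v_n,j)$ and $P(j,v_n)=(j,v_1,v_n)$. Then $j$ lies on the sink side of the cut, yet its path to the sink uses $e$. Zero weights arise naturally in filtering, since [10] recommends setting the weights of required edges to zero.

The parity argument is unaffected by such choices. It gives the formula of [6, 8] without that lemma.

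**Theorem 2.** *Let $G$ be connected and undirected with non-negative weights. Let $e$ lie on $P(v_1,v_n)$, and set $S:=\{i\in V\mid e\notin P(v_1,i)\}$. With $\min\emptyset=\infty$, the distance from $v_1$ to $v_n$ in $G-e$ equals*

$$\min\{\,c(v_1,i)+c_{ij}+c(j,v_n)\ \mid\ \{i,j\}\in E\setminus\{e\},\ i\in S,\ j\notin S\,\}.$$

**Proof:** We have $v_1\in S$ and $v_n\notin S$. So a path from $v_1$ to $v_n$ in $G-e$ steps from some $i\in S$ to some $j\notin S$, and it costs at least the minimum.

Conversely, take any edge $f=\{i,j\}\neq e$ with $i\in S$ and $j\notin S$. The walks $(P(v_1,i),f,P(j,v_n))$ and $(P(v_1,j),P(j,v_n))$ both cost at most $c(v_1,i)+c_{ij}+c(j,v_n)$. The second traverses $e$ exactly once more than the first, so one of them traverses $e$ an even number of times. Lemma 1, applied to that walk, gives a path from $v_1$ to $v_n$ in $G-e$ of no greater cost. □

## 5 Conclusion

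We have proved Sellmann's bridge theorem under its original hypotheses, that is, for undirected graphs with non-negative weights in which every edge lies on a 2-admissible path. The proof uses only the parity of degree sums and the replacement of an initial part of a walk by a shortest path. Table 1 compares it with the earlier arguments.

| | Proof in [10] | Via the lemma in [7, 9] | Section 3.2 |
|---|---|---|---|
| Auxiliary facts | two lemmas locating special edges | paths from the sink side avoid $e$ | degree sums are even |
| Direction of traversal | two cost comparisons | needs a further argument | plays no role |
| Zero weights | shortest paths are chosen anew | need a further argument | play no role |

**Table 1.** Three ways to prove Theorem 1.

The proof also shows where undirectedness is needed. In a directed graph, the arcs that a walk uses an odd number of times need not contain a directed path from source to sink. So Lemma 1 fails there, as does the characterization itself [10, Fig. 3].
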